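# The Price of a Longer Period: Detecting an ePeriodicity Gain of ε Takes Time About n/ε under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**—The ePeriodicity method scores every candidate period of an incompletely observed binary sequence. With $n$ timestamps and candidates up to $n$, this takes quadratic time. We study how much time can be saved when score differences below $\varepsilon$ are ignored. Given a short period, a sampling algorithm finds its multiples that raise the score by $\varepsilon$, and rejects those that raise it by at most $\varepsilon/2$, in time $O(n\varepsilon^{-1}\log^2 n)$.

We prove that this is optimal up to a factor $n^{o(1)}$ for $\varepsilon=n^{-\alpha}$ and every fixed $\alpha\in(0,1]$, assuming either the randomized Strong Exponential Time Hypothesis (SETH) or the 3-uniform hyperclique hypothesis. The same lower bound holds for finding any period whose score is within $\varepsilon$ of the best. It concerns unnormalized scores and worst-case underlying sequences, and it persists under random loss and noise at fixed rates.

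**Index Terms**—Periodicity, Incomplete Observations, Fine-Grained Complexity, Hardness of Approximation

## 1 Introduction

A long period often hides behind a short one. Office visits repeat daily, but a weekly period describes them better. The ePeriodicity measure of Li, Wang and Han [1] is well suited to such data. It folds the timeline at a candidate period and looks for the set of phases that best separates positive from negative observations. The phases need not be consecutive, and missing observations are simply left out. In a case study in [1], the measure ranks the week above the day, while the competing methods favor the day.

This flexibility is expensive. For $n$ timestamps and candidates up to $n_0$, the algorithm of [1] takes $O(nn_0)$ time, and its experiments fix $n_0=200$. To search for long periods, one would gladly give up exact scores. The question is how much time this saves.

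Quadratic hardness of exact scoring would not answer the question. Stretching a hard instance of size $1/\varepsilon$ to length $n$ suggests a bound of $\varepsilon^{-2}$, which is less than the input size once $\varepsilon>n^{-1/2}$. A bound of $n/\varepsilon$ requires almost $n$ candidates that each pose a different problem. Moreover, the one good candidate must show its advantage at about $\varepsilon n$ phases at once. Example 1 illustrates how we meet both requirements.

**Example 1.** *Cut the timeline into cycles of length $P$. Phase $a$ of the candidate $P+d$ visits cycle $j$ at offset $a+jd$. Suppose we know only that $a \bmod 105$ lies in $[0:14]$. In cycle $21$, the offset modulo $105$ is $21(d\bmod 5)$ plus an error below $15$, so it reveals $d\bmod 5$. Likewise, cycles $35$ and $15$ reveal $d\bmod 3$ and $d\bmod 7$. The data can therefore test each of the three residues of $d$, and one phase in seven sees the same test results.*

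With many large primes, almost all the bits of the period can be tested in this way, at an arbitrarily small polynomial loss in the number of usable phases.

Our contributions are the following.

1. We construct sequences in which period 2 either has the top score or loses to a longer period by $n^{-\alpha}$. Under either hypothesis above, telling these cases apart takes time $n^{1+\alpha-o(1)}$, for each fixed $\alpha\in(0,1]$ and with $n_0$ allowed to be as large as $n$.
2. We prove this for both unnormalized measures of [1], even after observations are lost and flipped at random at fixed rates.
3. We give a matching algorithm for comparing a period with its multiples. For choosing among all candidates we obtain $O(n\varepsilon^{-2}\log^2 n)$. Thus that task takes almost linear time when $\varepsilon=n^{-o(1)}$, and, under either hypothesis, does not when $\varepsilon$ is a fixed negative power of $n$.

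Section 2 defines the problems. Section 3 proves the lower bound, and Section 4 gives the algorithms. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Problem Formulation

We write $[u:v]$ for $\{u,\dots,v\}$ and $z_+$ for $\max(z,0)$. A *record* is an array $\mathcal X=\{x(t)\}_{t=0}^{n-1}$ with entries $1$ (positive), $0$ (negative) or $-1$ (unknown). Let $S^+$ and $S^-$ be its sets of positive and negative timestamps. For a candidate $T$ and a phase $r\in[0:T-1]$, the *class* $C_{T,r}$ consists of the timestamps congruent to $r$ modulo $T$.

**Definition 1 (Periodicity Score [1]).** *Let*
$$p_T(r)=\frac{|S^+\cap C_{T,r}|}{|S^+|},\qquad q_T(r)=\frac{|S^-\cap C_{T,r}|}{|S^-|},\qquad z_T(r)=p_T(r)-q_T(r).$$
*The score of $T$ is*
$$\gamma(T)=\max_{I\subseteq[0:T-1]}\sum_{r\in I}z_T(r)=\sum_{r}z_T(r)_+ .$$
*The positive-only score is defined in the same way with $q_T(r)=1/T$.*

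Throughout, $\gamma$ denotes either score. If a denominator vanishes, any output counts as correct.

When $T_0$ divides $T$, every $z_{T_0}(r)$ is the sum of $z_T(r')$ over $r'\equiv r\pmod{T_0}$. Hence the *gain* $\gamma(T)-\gamma(T_0)$ is nonnegative. It measures what the longer period adds.

**Problem 1 (Period Refinement).** *Given $\mathcal X$, integers $T_0\le n_0\le n$ and $\varepsilon\in(0,1]$, output a set of multiples of $T_0$ in $[1:n_0]$. It must contain all those with gain at least $\varepsilon$ and none with gain at most $\varepsilon/2$.*

**Problem 2 (Approximate Period Selection).** *Given $\mathcal X$, $n_0\le n$ and $\varepsilon\in(0,1]$, output $T\le n_0$ with $\gamma(T)>\max_{T'\le n_0}\gamma(T')-\varepsilon$.*

### 2.1 Random Observations

**Definition 2.** *Fix rationals $\rho\in(0,1]$ and $\beta\in[0,1/2)$. A $(\rho,\beta)$-observation of a binary sequence $\mathcal X_0$ keeps each entry with probability $\rho$ and marks it unknown otherwise. Each kept entry is flipped with probability $\beta$. All choices are independent.*

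For $\beta=0$, this is the distribution produced by the random observation model of [1]. For $(\rho,\beta)=(1,0)$, it is $\mathcal X_0$ itself.

### 2.2 Two Hypotheses

We use a randomized word RAM with words of logarithmic length.

- **SETH** [2], in its randomized form, states that there is no $\eta>0$ such that, for every $w$, satisfiability of $w$-CNF formulas in $N$ variables can be decided in time $2^{(1-\eta)N}\mathrm{poly}(N)$.
- The **3-uniform hyperclique hypothesis** [3] states that there are no $h>3$ and $\eta>0$ such that an $h$-clique in a 3-uniform hypergraph on $D$ vertices can be detected in time $O(D^{h-\eta})$.

We treat both through one problem.

**Definition 3.** *An instance of $\mathrm{CSP}(w,h)$ has variables $y_1,\dots,y_h\in[0:D-1]$. For each nonempty set of at most $w$ variables, a table lists their allowed joint values. A solution is an assignment allowed by every table. The task is to decide whether one exists.*

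Hyperclique detection is a case of $\mathrm{CSP}(3,h)$. A $w$-CNF formula becomes a case of $\mathrm{CSP}(w,h)$ when its variables are grouped into $h$ blocks. Then $D=2^{\lceil N/h\rceil}$, and the tables take time $D^w\mathrm{poly}(N)$ to build.

## 3 The Proposed Reduction

Fix integers $g>w\ge1$ and $H\in[0:g^2]$, and consider an instance of $\mathrm{CSP}(w,h)$ with $h=g^2+H$. We store $g^2$ variables in the period and $H$ variables in the phase. Asymptotic notation in this section refers to $D\to\infty$ with $w,g,H,\rho,\beta$ fixed. Set
$$Q=(2D)^{g^2},\qquad k=(2D)^{wg},\qquad K=k^3,\qquad B=D^{g-w}.$$

### 3.1 Reading the Period from Many Phases

For large $D$, we can choose distinct primes $\ell_1,\dots,\ell_h$ between $D$ and $2D$. Each pair of integers $(a,d)$ encodes the assignment
$$y_i(a,d)=\begin{cases}(d\bmod \ell_i)\bmod D,& i\le g^2,\\ (a\bmod \ell_i)\bmod D,& i>g^2.\end{cases}$$

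Divide the first $g^2$ primes into $g$ *bundles* of $g$ primes each, and let $\Lambda_c$ be the product of bundle $c$. The *label* of an integer $a$ is the vector
$$\lambda(a)=\Big(\Big\lfloor \frac{a\bmod\Lambda_c}{B}\Big\rfloor\Big)_{c=1}^{g}.$$
Each coordinate takes at most $(2D)^g/B=2^gD^w$ values, so there are $O(k)$ labels. A label thus holds only about a $w/g$ fraction of the number of bits stored in $d$. Nevertheless, it lets us read any $w$ variables from a single offset.

**Lemma 1.** *Let $b$ be a label and $V$ a set of at most $w$ variables. There are a congruence class $J_V$ of modulus at most $k$ and a map $R_{b,V}:\mathbb Z\to[0:D-1]^V$, computable with $O(1)$ arithmetic operations, such that*
$$R_{b,V}(a+jd)=(y_i(a,d))_{i\in V}$$
*for all $j\in J_V$ and all integers $a,d$ with $\lambda(a)=b$.*

*Proof:* Let $\pi_0$ be the product of the $\ell_i$ with $i\in V$ and $i>g^2$. Let $\pi_c$ be the product of the $\ell_i$ in bundle $c$ with $i\in V$. Define $J_V$ by
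$$j\equiv0\pmod{\pi_0},\qquad j\equiv\Lambda_c/\pi_c\pmod{\Lambda_c}\quad\text{for each }c\text{ with }\pi_c>1.$$
These moduli are pairwise coprime. Each variable of $V$ contributes at most $(2D)^g$ to their product. So $J_V$ is one congruence class of modulus at most $k$.

Let $j\in J_V$ and $e=a+jd$. Then $e\equiv a\pmod{\pi_0}$, which gives the variables of $V$ stored in the phase.

Now suppose $\pi_c>1$, and write $a\bmod\Lambda_c=b_cB+u$ with $0\le u<B$. Then
$$e-b_cB\equiv u+\frac{\Lambda_c}{\pi_c}\,(d\bmod\pi_c)\pmod{\Lambda_c}.$$
The number $\Lambda_c/\pi_c$ is a product of at least $g-w$ primes larger than $D$, so it is at least $B$. The right side therefore lies in $[0:\Lambda_c-1]$, and
$$d\bmod\pi_c=\left\lfloor\frac{(e-b_cB)\bmod\Lambda_c}{\Lambda_c/\pi_c}\right\rfloor .$$
This gives the variables of $V$ in bundle $c$. The formulas make sense for every integer $e$, and they define $R_{b,V}(e)$. □

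Call a pair $(a,d)$ *$b$-good* if $\lambda(a)=b$ and $y(a,d)$ is a solution.

**Lemma 2.** *For each label $b$ there are sets $A_0,\dots,A_{K-1}\subseteq\mathbb Z$, with membership decidable in $O(1)$ operations, such that for all integers $a,d$:*

*(i) if $(a,d)$ is $b$-good, then $a+jd\in A_j$ for every $j\in[0:K-1]$;*

*(ii) otherwise, $a+jd\notin A_j$ for at least $k^2$ values of $j\in[0:K-1]$.*

*Proof:* Put $e$ in $A_j$ when it passes the following tests.

- For each bundle $c$ with $\Lambda_c\mid j$, we require $\lambda(e)_c=b_c$.
- For each $V$ with $j\in J_V$, we require that the table of $V$ allows $R_{b,V}(e)$.

If $\Lambda_c\mid j$, then $\lambda(a+jd)_c=\lambda(a)_c$. Together with Lemma 1, this proves (i).

For (ii), if $\lambda(a)_c\ne b_c$ for some $c$, a test fails at every $j$ divisible by $\Lambda_c$. If instead $\lambda(a)=b$, then $y(a,d)$ violates the table of some $V$, and a test fails at every $j\in J_V$. In both cases the failures include a congruence class of modulus at most $k$. Such a class has at least $K/k=k^2$ members in $[0:K-1]$. □

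Next, one solution produces many good pairs that share the same $d$.

**Lemma 3.** *If the instance has a solution, there are a label $b$ and $d\in[0:Q-1]$ such that $(a,d)$ is $b$-good for $\Omega(D^{g^2-H}/k)$ values of $a\in[0:Q-1]$.*

*Proof:* By the Chinese remainder theorem, some $d\in[0:Q-1]$ encodes the first $g^2$ coordinates of the solution. The other coordinates are encoded by every $a$ in one congruence class of modulus at most $(2D)^H$. This class has at least $(2D)^{g^2-H}$ members in $[0:Q-1]$. Take $b$ to be their most frequent label. □

### 3.2 From Tests to a Sequence

Fix a label $b$ and its sets $A_j$. Put
$$L=KQ,\qquad P=4KL,\qquad M=2K-k^2,\qquad n=2MP,\qquad n_0=2(P+Q).$$
For $j\in[0:K-1]$, call $W_j=[jP:jP+L-1]$ the $j$-th *window*. Let
$$E=\{jP+e:\ j\in[0:K-1],\ e\in A_j\cap[0:L-1]\}.$$
Define a binary sequence $\mathcal X_b$ of length $n$ by
$$x_b(t)=1\iff t\text{ is odd, or }t\text{ is even and }t/2\in E.$$

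Thus $\mathcal X_b$ has period 2 apart from the positives added by $E$. We record three facts:
$$n=\Theta(k^9Q)=\Theta\big(D^{g^2+9wg}\big),\qquad \frac{|E|}{n}=O(1/K),\qquad \frac n{n_0}\ge M-1\ge K. \tag{1}$$
The second uses $|E|\le KL=P/4$, and the third uses $(M-1)Q\le P$.

Let $\varphi_T(r)$ be the fraction of ones of $\mathcal X_b$ in $C_{T,r}$. The value of $M$ is chosen so that a class of even timestamps has a positive majority only if the instance has a solution.

**Lemma 4.** *The following hold for large $D$.*

*(i) If $a,d\in[0:Q-1]$ and $(a,d)$ is $b$-good, then $\varphi_{2(P+d)}(2a)\ge\frac12+\frac1{4k}$.*

*(ii) If the instance has no solution, then $\varphi_T(r)\le\frac12-\frac1{8k}$ for all even $T\le n_0$ and all even $r$.*

*Proof:* For even $T$ and $r$, halve the timestamps of $C_{T,r}$. This gives a congruence class $C$ modulo $\tau=T/2$ inside $[0:MP-1]$, and $\varphi_T(r)=|C\cap E|/|C|$.

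(i) For $j\in[0:K-1]$, we have $0\le a+jd<L$. By Lemma 2, the point $a+j\tau=jP+(a+jd)$ lies in $E$. Since $\tau\ge P$, we have $|C|\le M$. Hence the fraction is at least
$$\frac KM=\frac1{2-1/k}\ge\frac12+\frac1{4k}.$$

(ii) First suppose $\tau\le2P/3$. Each window contains at most $L/\tau+1$ points of $C$, and $|C|\ge MP/\tau-1$. So
$$\frac{|C\cap E|}{|C|}\le\frac{K(L+\tau)}{MP-\tau}\le\frac{K(L+2P/3)}{(M-1)P}=\frac13+o(1).$$

Now suppose $2P/3<\tau\le P+Q$. Each window contains at most one point of $C$. We claim that $|C\cap E|\le K-k^2$. If $C$ meets no two consecutive windows, then $|C\cap E|\le(K+1)/2$, and the claim holds.

Otherwise, $C$ contains points $jP+e\in W_j$ and $(j+1)P+e'\in W_{j+1}$. Their difference is a positive multiple of $\tau$ below $P+L<2\tau$. So $\tau=P+d$, where $d=e'-e$ and $|d|<L$. Set $a=e-jd$.

For each $i\in[0:K-1]$, the integer
$$a+i\tau=iP+e+(i-j)d$$
is congruent to the points of $C$ and lies within $KL$ of $iP$. Any point of $C\cap W_i$ is within $(K+1)L<\tau$ of this integer, and so equals it. Thus $C\cap E$ meets $W_i$ only if $a+id\in A_i$. No pair is $b$-good, so Lemma 2(ii) proves the claim.

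Finally, $|C|\ge M-1$ by (1), and
$$\frac{K-k^2}{M-1}=\frac12-\frac{k^2-1}{2(M-1)}\le\frac12-\frac1{8k}.\qquad\square$$

### 3.3 Scores under Random Observation

Let $\mathcal X$ be a $(\rho,\beta)$-observation of $\mathcal X_b$, and put $\theta=1-2\beta>0$. Let $\kappa=4\theta$ for the first score of Definition 1 and $\kappa=2\theta$ for the positive-only score. We show that the margins of Lemma 4 exceed the sampling error.

**Lemma 5.** *With probability $1-o(1)$, simultaneously for all $T\le n_0$ and all $r$,*
$$T\,z_T(r)=\kappa\big(\varphi_T(r)-\tfrac12\big)+O(k^{-5/4}). \tag{2}$$

*Proof:* Write $s=|C_{T,r}|$ and $\varphi=\varphi_T(r)$. By (1), $s\ge K$ and $s=(n/T)(1+O(1/K))$. The counts $|S^\pm\cap C_{T,r}|$ are sums of $s$ independent indicators, with expectations
$$\rho s\big(\tfrac12\pm\theta(\varphi-\tfrac12)\big).$$
By Hoeffding's inequality, a count deviates from its expectation by more than $sk^{-5/4}$ with probability at most
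$$2\exp(-2sk^{-5/2})\le2\exp(-2\sqrt k).$$
There are at most $2n^2=k^{O(1)}$ counts. So with probability $1-o(1)$, none deviates this much.

For $T=1$, we have $\varphi=\frac12+O(1/K)$, and therefore $|S^\pm|=\frac{\rho n}2(1+O(k^{-5/4}))$. Dividing gives
$$T\,\frac{|S^\pm\cap C_{T,r}|}{|S^\pm|}=1\pm2\theta\big(\varphi-\tfrac12\big)+O(k^{-5/4}).$$
This proves (2) for both scores. □

**Lemma 6.** *Suppose that $D$ is large and (2) holds.*

*(i) If the instance has no solution, then $\gamma(T)=\gamma(2)$ for all even $T\le n_0$, and $\gamma(T)<\gamma(2)$ for all odd $T\le n_0$.*

*(ii) If it has a solution and $b,d$ are as in Lemma 3, then*
$$\gamma(2(P+d))-\gamma(2)=\Omega\big(D^{-H-8wg}\big).$$

*Proof:* We have $\varphi_2(1)=1$ and $\varphi_2(0)=O(1/K)$. So $\gamma(2)=z_2(1)=\kappa/4+o(1)$.

Let $T$ be even. Every odd $r$ has $\varphi_T(r)=1$, and hence $z_T(r)>0$. These terms sum to $z_2(1)$, so we have the exact identity
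$$\gamma(T)-\gamma(2)=\sum_{r\text{ even}}z_T(r)_+ . \tag{3}$$

In case (i), Lemma 4(ii) and (2) make every term of (3) zero.

In case (ii), take $T=2(P+d)$. By Lemma 3, Lemma 4(i) and (2), there are $\Omega(D^{g^2-H}/k)$ terms of size $\Omega(1/(kT))$. They belong to distinct phases, because $Q<P$. Since $T=\Theta(k^6D^{g^2})$, their sum is $\Omega(D^{-H}k^{-8})$, as claimed.

It remains to treat odd $T$. The timestamps of each class then alternate in parity. If $e_r$ is the number of even timestamps in $C_{T,r}$ with $x_b(t)=1$, then
$$\varphi_T(r)-\tfrac12\le\frac{e_r+1/2}{|C_{T,r}|}.$$
The $e_r$ sum to $|E|$. So (1) and (2) give
$$\gamma(T)=O\Big(\frac{|E|+T}{n}+k^{-5/4}\Big)=o(1),$$
which is less than $\gamma(2)$. □

### 3.4 The Lower Bound

We can now state the main result.

**Theorem 1.** *Fix $\alpha\in(0,1]$, $\delta\in(0,\alpha)$, rates $\rho,\beta$ as in Definition 2, and either score. Suppose an algorithm with running time $O(n^{1+\alpha-\delta})$ solves Problem 1 with $T_0=2$, or Problem 2, for $\varepsilon=n^{-\alpha}$ in the following sense. For every binary sequence and every $n_0\le n$, it succeeds on a $(\rho,\beta)$-observation of that sequence with probability at least $2/3$, taken over the observation and its own coins.*

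*Then for every $w$ there is $h>2w$ such that $\mathrm{CSP}(w,h)$ has a bounded-error algorithm with running time $O(D^{(1-\delta/3)h})$. In particular, SETH and the 3-uniform hyperclique hypothesis both fail.*

*Proof:* Given $w$, take $g$ large and set
$$H=\lfloor\alpha g^2\rfloor-9wg\ \ge 0.$$
Instances with bounded $D$ are solved by exhaustive search. For large $D$, the gain in Lemma 6(ii) is $\Omega(D^{-\alpha g^2+wg})$. This exceeds $n^{-\alpha}$, because $n\ge D^{g^2}$.

A *trial* for a label $b$ builds $\mathcal X_b$, draws an observation of it, and runs the assumed algorithm. If the algorithm returns any candidates, the trial takes one of them, $T$, and computes $\gamma(T)$ and $\gamma(2)$ exactly in $O(n)$ time. The trial accepts if $T\le n_0$ and $\gamma(T)>\gamma(2)$. In all other cases it rejects.

If there is no solution, Lemmas 5 and 6 show that each trial accepts with probability $o(1)$. If there is a solution, a trial for the label of Lemma 3 accepts with probability at least $2/3-o(1)$. Indeed, once some even candidate has gain at least $\varepsilon$, a correct answer to either problem supplies a candidate that beats period 2.

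Run $\Theta(\log D)$ independent trials for each of the $O(k)$ labels. Declare the instance solvable if a majority accept for some label. A Chernoff bound and a union bound make the error probability less than $1/3$.

By Lemma 2, a sequence is built with $O(n)$ operations. By (1), the total time is therefore
$$O\big(k\,n^{1+\alpha-\delta}\log D\big)=O\big(D^{(1+\alpha-\delta)g^2+20wg}\big).$$
On the other hand, $h=g^2+H=(1+\alpha)g^2-9wg-O(1)$. As $g\to\infty$, the ratio of the exponent to $h$ tends to
$$1-\frac{\delta}{1+\alpha}\le1-\frac\delta2 .$$
So some fixed $g$ makes the ratio at most $1-\delta/3$ and gives $h>2w$. The saving $\delta/3$ does not depend on $w$, and the last statement follows from Section 2.2. □

The hard records have candidates almost as long as the record itself. Padding gives a bound for shorter candidates.

**Corollary 1.** *Let $0<\alpha\le\nu\le1$ and $0<\delta<\alpha+\nu-1$. Under either hypothesis, neither problem can be solved in time $O(n^{\alpha+\nu-\delta})$ on all records with $n_0\le n^\nu$ and $\varepsilon=n^{-\alpha}$.*

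*Proof:* Run the reduction with $\alpha/\nu$ in place of $\alpha$ and $(\rho,\beta)=(1,0)$. Extend each record from its length $n'$ to length $n=\lceil (n')^{1/\nu}\rceil$ by appending unknown entries. No score changes, $n_0\le n^\nu$, and the gain is at least $(n')^{-\alpha/\nu}\ge n^{-\alpha}$. A trial, including the padding, costs $O((n')^{1+\alpha/\nu-\delta/\nu})$. The proof of Theorem 1 now applies. □

## 4 Algorithm

Estimating two scores separately to accuracy $\varepsilon$ by sampling uses on the order of $\varepsilon^{-2}$ samples. A gain is cheaper to estimate, because it is a sum of nonnegative terms.

**Theorem 2.** *For either score and every record, Problem 1 can be solved in time $O(n\varepsilon^{-1}\log^2n)$ and Problem 2 in time $O(n\varepsilon^{-2}\log^2n)$. Both algorithms succeed with probability at least $1-1/n$ and use $O(n)$ words.*

*Proof:* For Problem 1, list $S^+$ and $S^-$, and compute $I_0=\{r:z_{T_0}(r)>0\}$. This takes $O(n)$ time. For a multiple $T$ of $T_0$, define
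$$u(r)=z_T(r)_+-z_T(r)\,\mathbf 1[\,r\bmod T_0\in I_0\,].$$
Then $0\le u(r)\le|z_T(r)|\le p_T(r)+q_T(r)$, and $\sum_r u(r)=\gamma(T)-\gamma(T_0)$.

Draw $r$ from the distribution $(p_T+q_T)/2$. To do so, choose $S^+$ or $S^-$ by a fair coin and reduce a uniform element of it modulo $T$. For the positive-only score, a uniform phase replaces the draw from $S^-$. Scan $C_{T,r}$ in time $O(n/T)$ to compute
$$Y=\frac{u(r)}{p_T(r)+q_T(r)}\in[0,1].$$
The mean of $Y$ is half the gain.

Average $\Theta(\varepsilon^{-1}\log n)$ independent copies of $Y$, and report $T$ if the average exceeds $3\varepsilon/8$. By the multiplicative Chernoff bounds, this distinguishes a mean of at least $\varepsilon/2$ from a mean of at most $\varepsilon/4$ with error probability at most $n^{-2}$. A union bound covers all $T$. The running time follows from $\sum_{T\le n}n/T=O(n\log n)$.

For Problem 2, use $z_T(r)_+$ in place of $u(r)$, so that $Y$ has mean $\gamma(T)/2$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log n)$ samples per candidate estimate all the scores to within $\varepsilon/3$, with probability at least $1-1/n$. Return the candidate with the largest estimate. □

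Under either hypothesis, Theorems 1 and 2 show that the optimal time exponent of Problem 1 at $\varepsilon=n^{-\alpha}$ is exactly $1+\alpha$, for every $\alpha\in(0,1]$.

**Short Candidates.** When $n_0$ is much smaller than $n$, a standard algebraic tool improves on $O(nn_0)$ with no loss of accuracy.

**Proposition 1.** *All the scores $\gamma(1),\dots,\gamma(n_0)$ can be computed exactly in time $(n+n_0^2)\log^{O(1)}n$.*

*Proof:* Work over a prime field of size between $n+1$ and $2n$. The count $|S^\pm\cap C_{T,r}|$ is the coefficient of $X^r$ in the remainder of $\sum_{t\in S^\pm}X^t$ modulo $X^T-1$. A remainder tree reduces a polynomial of degree below $n$ modulo monic polynomials of total degree $s$ in $(n+s)\log^{O(1)}(n+s)$ field operations [4, Chs. 9–10]. Here $s\le n_0^2$. The scores follow from the counts in $O(n_0^2)$ operations. □

For $n_0\le n^\nu$ with $\nu>1/2$, Corollary 1 with $\alpha=\nu$ shows that this exponent is also optimal under either hypothesis.

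## 5 Related Work

The two scores, the random observation model and the $O(nn_0)$ algorithm are due to Li, Wang and Han [1]. Their guarantees describe the limit of long records, and they give no computational lower bound. Sketching [5] and convolution [6] give fast algorithms for other notions of periodicity, based on pairwise comparisons. Amir et al. [7] recover periods in $O(n\log n)$ time when the string is within a small Hamming distance of a periodic one. Lachish and Newman [8] study the query complexity of testing periodicity by sampling. For the related task of approximating text-to-pattern Hamming distances, Fischer, Kirkpatrick and Nakos [9] reach time $\tilde O(\varepsilon^{-2/3}n)$. Theorem 1 conditionally excludes such a dependence on $\varepsilon$ for ePeriodicity.

The closest computational problems ask for a single arithmetic progression. Amir et al. [10] study cadences, which are residue classes filled by one symbol, and Funakoshi et al. [11] give bit-parallel algorithms for them. Dudek et al. [12] propose progression detection as a source of fine-grained hardness. The sparse case is studied in [13], which also reports subquadratic algorithms for four-term progressions in dense sets. Hardness of finding one progression does not by itself give Theorem 1, since one class carries very little of the score. Our instances have either no favorable even class or $n^{1-\alpha-\eta}$ of them with one common difference, for an arbitrarily small $\eta>0$. We know of no earlier lower bound on the time needed to approximate these scores.

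Several ingredients are borrowed. Grouping the variables of a formula into blocks is the split-and-list method of Williams [14]. Chinese remainder encodings appear in the fine-grained reductions of Williams [15] and Chen [16]. Recovering a scaled residue by rounding away a small error is familiar from lattice-based encryption [17]. The algorithms use standard importance sampling and remainder trees. The step specific to this work is the combination of bundles and labels in Lemmas 1–3, which makes the whole period locally readable while leaving most of the phase free.

## 6 Conclusion

We have determined, under SETH or the 3-uniform hyperclique hypothesis, the cost of finding a multiple of a known period that improves the ePeriodicity score by $\varepsilon=n^{-\alpha}$. With candidates up to $n$, it is $n^{1+\alpha\pm o(1)}$ for each fixed $\alpha\in(0,1]$. Random loss and noise at fixed rates do not lower this exponent.

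For selection among all candidates, our bounds leave a gap between the exponents $1+\alpha$ and $\min(1+2\alpha,2)$. Our lower bound also does not address the permutation-normalized score of [1], or underlying sequences drawn from a periodic Bernoulli model. We leave these three questions open.
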